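\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{sett}{Setting}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cov}{\operatorname{cover}}

\title{The Limits of Adaptive Order Selection in Masked Diffusion:\\
Every Unmasking Order Shatters Random $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked diffusion sampler can choose the order in which it unmasks tokens. On random XORSAT, a good order extends its range all the way to the shattering threshold. We show that order selection is much weaker on random $k$-SAT. Write the clause density as $d\,2^k/k$, so that for large $k$ solutions can be sampled in polynomial time up to $d\approx\log k$. We prove that, once $d$ exceeds an absolute constant, \emph{every} adaptive order leads to a shattered conditional distribution, even if the order is computed from the formula and the revealed tokens with unlimited resources. We deduce a quality-diversity trade-off for stable choose-then-sample algorithms, which include all few-step samplers with finite windows and top-score selection. To violate at most half as many clauses as random guessing, such a sampler must give up $e^{\Omega(d)}n/k$ nats of token entropy, whereas the target gives up only about $dn/k$. The exponential rate is optimal up to the constant in the exponent, and a fixed order attains it. In contrast, a few-step sampler that can remask tokens comes arbitrarily close to the entropy deficit of the target for large $d\le\frac15\log k$. Thus order selection gains at most a constant factor in density, while remasking gains a factor of order $\log k$.
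\end{abstract}

\section{Introduction}
Masked diffusion models generate a sequence by repeatedly selecting masked positions and filling them in. \citet{hayakawa} analyze the MaskGIT sampler \citep{chang} through this \emph{choose-then-sample} (CTS) decomposition, and use it to design orders that balance exploration and exploitation. Many other selection rules have been proposed, and they can change sample quality greatly \citep{kim}. This raises a basic question: \emph{how much can the best possible order achieve?}

With exact conditionals and one token per step, all orders are correct. The question is therefore about samplers with limited steps or limited context. Random constraint satisfaction problems give a precise test, because the clause density controls their difficulty. With a random order, masked diffusion is predicted to fail well before the solution space shatters into distant clusters \citep{mrs,rts}. The reason is that the \emph{conditional} distributions met during unmasking shatter before the target does.

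\citet{bhatt} showed that a suitable order removes this gap entirely for random XORSAT. They also found orders that help experimentally on random $k$-SAT, and pointed out that a general understanding of ordering is missing. For $k$-SAT the gap is large: the random order is predicted to fail at density $\Theta(2^k/k)$, while shattering occurs at about $2^k\log k/k$. The rigorous analyses of unmasking at the lower density \citep{cp,cobp} concern an order that is independent of the formula.

In this paper, we prove that no order closes this gap. We allow the order to depend arbitrarily on the formula and on all tokens revealed so far. Our contributions are as follows, with the density written as $d\,2^k/k$.
\begin{itemize}
\item In Section~\ref{sec:geometry}, we prove that every adaptive order passes through shattered conditional distributions once $d$ exceeds an absolute constant (Theorem~\ref{thm:main} and Corollary~\ref{cor:shatter}). This result makes no assumption on the order.
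\item In Section~\ref{sec:tradeoff}, we deduce that a stable CTS sampler with good outputs has an entropy deficit exponential in $d$ (Theorem~\ref{thm:tradeoff}). The bound holds for every denoiser, temperature and selection rule in this class.
\item In Section~\ref{sec:upper}, we show that fixed orders match these bounds up to constants, and that remasking overcomes them (Theorem~\ref{thm:upper}).
\end{itemize}
Table~\ref{tab:summary} summarizes the resulting separation. All proofs are in the appendix.

\begin{table}[h]
\centering
\caption{Entropy deficit when at most an $\ve$-fraction of the violations of random guessing remains. Here $\ve\le1/4$ is fixed and $d$ lies between a large constant and $\frac15\log k$.}
\label{tab:summary}
\vspace{2mm}
\begin{tabular}{ll}
\toprule
Distribution or sampler & Deficit, in units of $n/k$\\
\midrule
Uniform distribution on solutions & $(1+o_k(1))\,d$\\
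Stable CTS sampler, any adaptive order & at least $e^{\Omega(d)}$\\
Two-step CTS sampler, fixed order & $e^{O(d)}$ is attained\\
Few-step sampler with remasking & $(1+\ve)\,d$ is attained\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
Logarithms are natural, $H$ is entropy, $h$ is the binary entropy function, and $\dist$ is Hamming distance. All parameters are fixed as $n\to\infty$ unless stated otherwise. ``With high probability'' means with probability $1-o(1)$.

\subsection{Random $k$-SAT}
The formula $F$ has $n$ Boolean variables and $m=\lfloor d\,2^kn/k\rfloor$ independent clauses. Each clause has $k$ distinct uniformly chosen variables with uniform signs. For $x\in\{0,1\}^n$, let $V(x)$ be the number of clauses that $x$ violates. A uniformly random assignment violates on average
\[
\Phi:=2^{-k}m=dn/k+O(1)
\]
clauses. We call $x$ \emph{good} if $V(x)\le\Phi/2$.

The target $\mu$ is the uniform distribution on the $Z$ solutions of $F$. \citet{aco} proved that, for large $k$ and densities that include all $d\le k/10$, with high probability
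\begin{equation}\label{eq:Z}
\log Z\ge n\log2+m\log(1-2^{-k})-k2^{3-k}n .
\end{equation}
Together with Markov's inequality, this gives $n\log2-H(\mu)=(1+o_k(1))\Phi$ for $1\le d\le k/10$. Among our proofs, only that of Corollary~\ref{cor:shatter} uses \eqref{eq:Z}.

\subsection{Choose-then-sample algorithms}
A sampler has two independent sources of randomness, both independent of $F$. The \emph{selection noise} $\xi$ is arbitrary, for example a collection of Gumbel variables. The \emph{token seeds} $\omega_1,\ldots,\omega_n$ are i.i.d.\ uniform on $[0,1]$. Starting from the fully masked sequence, a CTS sampler repeats the following step until no mask remains.
\begin{enumerate}[label=(CTS\arabic*),leftmargin=5em]
\item Choose a set of masked positions and a number $p_i\in[0,1]$ for each of them. These are arbitrary functions of $F$, $\xi$ and the history of unmasked tokens.
\item Set $x_i=\mathbf 1\{\omega_i\le p_i\}$ at each chosen position $i$.
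\end{enumerate}
MaskGIT itself has this form: draw the perturbed confidence scores first, select by score, and then draw each token conditionally on its score.

We measure quality by $V(x)$ and loss of diversity by the \emph{entropy deficit}
\begin{equation}\label{eq:deficit}
\Delta:=n\log2-H(x\mid F,\xi)=\E\sum_{i=1}^n\bigl(\log2-h(p_i)\bigr).
\end{equation}
Expectations include the random formula. If the sampler does not use $\xi$, then $\Delta$ is the deficit of its output distribution. In general, $\Delta$ counts the entropy supplied by token sampling. The exact one-by-one CTS sampler has law $\mu$ for every value of $\xi$ \citep{hayakawa}, so conditioning on $\xi$ does not penalize it. Without this conditioning, a sampler could read its entire output from $\xi$.

A sampler is \emph{$\ve$-accurate} if $\E V(x)\le\ve\Phi$ and $\Delta\le(1+\ve)\Phi$ for all large $n$. These two quantities play the roles of generative perplexity and entropy in language experiments.

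\subsection{Stable samplers}
Let $x^{(i)}$ be the output when $\omega_i$ alone is replaced by an independent copy. A CTS sampler is \emph{stable} if
\[
S:=\sum_{i=1}^n\E\,\dist(x,x^{(i)})^2=o(n^2).
\]
In words, resampling one token changes $o(\sqrt n)$ output tokens in root mean square. No stability with respect to the formula is required.

The main examples are \emph{windowed} samplers. The state of a position is either the mask, or its value together with the step at which it was unmasked. Each position has a window, which is a set of positions that contains it and may depend on $F$. At each step, a masked position computes $p_i$ and a score from $F$, $\xi$ and the states in its window. The sampler then unmasks a prescribed number of top-scoring positions (ties broken by index), or all positions whose score exceeds a prescribed threshold. With a finite-window denoiser, this covers MaskGIT and the confidence, entropy, margin, moment, Halton and hybrid rules considered by \citet{hayakawa}.

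\begin{prop}[Few-step windowed samplers are stable]\label{prop:stable}
If a windowed sampler takes $T$ steps and every position lies in at most $w$ windows, then $\dist(x,x^{(i)})\le(3w)^T$ for all $i$. In particular, the sampler is stable if its windows are balls of fixed radius $\ell\ge1$ in the graph joining variables that share a clause, and $T\le\log n/(3\ell\log\log n)$.
\end{prop}

\section{Limits of adaptive order selection}
\subsection{Every order leads to shattering}\label{sec:geometry}
A \emph{policy} $\pi$ selects the next position as a function of the positions and values revealed so far. Any CTS sampler defines a policy once $F$ and $\xi$ are fixed, by listing each batch in increasing order.

Run $\pi$ on an assignment $x$ until $r$ positions remain masked. Let $Q^\pi_r(x)$ be the $r$-dimensional subcube of assignments that agree with the revealed values. The $2^{n-r}$ subcubes obtained in this way partition $\{0,1\}^n$, and we call them the \emph{$r$-cells} of $\pi$. The partitions become finer as $r$ decreases.

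\begin{sett}\label{sett:main}
We have $d\ge10^4$ and an integer $s$ with $10^3\le s\le\min\{k,e^{d/250}\}$. Put
\[
r:=\lfloor sn/k\rfloor,\qquad \lambda:=\log(16s).
\]
The \emph{clusters} of a subcube $Q$ are the connected components of its good assignments, where two assignments are adjacent if their distance is at most $n/(8k)$. A cluster is \emph{large} if it has more than $e^{7\lambda n/k}$ elements.
\end{sett}
The constants are not optimized. Since $s\ge10^3$, a cluster that is not large has at most $e^{r/10}$ elements for large $n$. This is an exponentially small part of an $r$-cell.

\begin{thm}[No order preserves large clusters]\label{thm:main}
Under Setting~\ref{sett:main}, with high probability $F$ has the following property. For every policy $\pi$, the fraction of $r$-cells of $\pi$ that contain a large cluster is at most $e^{-r}$.
\end{thm}
The policy is quantified after the formula, so it may be optimized for $F$ with unlimited computation. The exceptional cells are also too few to matter under $\mu$.

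\begin{cor}[Shattering along every order]\label{cor:shatter}
Under Setting~\ref{sett:main}, suppose that $k$ is large and $s\ge10d$. With high probability, the following holds for every policy $\pi$. With probability at least $1-2e^{-\Phi}$ over $x\sim\mu$, the conditional distribution $\mu(\cdot\mid Q^\pi_r(x))$ is supported on clusters that each have mass at most $e^{-r/4}$ and are at mutual distance more than $n/(8k)$.
\end{cor}

Let us describe the proof of Theorem~\ref{thm:main} informally, measuring exponents in units of $n/k$. A large cluster contains a chain of $s$ assignments. Each has description length $O(\log s)$ given the previous ones, and requiring it to be good costs $\Omega(d)$ in log-probability. For a \emph{fixed} subcube, such a chain is therefore unlikely when $\log s\ll d$.

A policy, however, can choose among exponentially many subcubes. Specifying the masked positions alone takes about $s\log(k/s)$, which exceeds the total cost $sd$ when $d\ll\log k$. A direct union bound thus fails in the range we care about.

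We use the fact that a policy chooses positions but does not choose their values. If it often reaches a large cluster, then many independent continuations of one history all reach large clusters. We branch the history at geometrically spaced times, which produces a tree of subcubes. Its leaves are far apart, so they are sensitive to almost disjoint sets of clauses, and their costs add. The descriptions of their ancestors are shared. As a result, the policy contributes only $O(s)$ to the description length per leaf, independently of $k$.

\subsection{Quality-diversity trade-off}\label{sec:tradeoff}
A stable sampler cannot spread its mass over many separated clusters. It must therefore commit early or produce bad assignments.

\begin{thm}[Exponential entropy deficit]\label{thm:tradeoff}
Assume Setting~\ref{sett:main}. For any CTS sampler, let $\nu$ be the law of its output given $F$ and $\xi$. Then
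\begin{equation}\label{eq:pointwise}
\P\bigl(x\text{ is good and }\nu(x)\le2^{-n}e^{r/2}\bigr)\le\frac{12k\sqrt S}{n}+o(1).
\end{equation}
Consequently, for $d\ge10^4$ and $k\ge10^3$, every stable CTS sampler satisfies
\begin{equation}\label{eq:tradeoff}
\Delta\ \ge\ \bigl(\P(x\text{ is good})-o(1)\bigr)\,\bigl\lfloor\min\{k,e^{d/250}\}\bigr\rfloor\,\frac{n}{2k}.
\end{equation}
\end{thm}
By \eqref{eq:pointwise}, given $F$ and $\xi$, the good outputs of a stable sampler are essentially confined to $2^ne^{-r/2}$ assignments. When $s\gg d$, this is exponentially fewer than the number of solutions. Lowering the temperature or changing the selection rule cannot avoid this loss.

If $\ve\le1/4$, an $\ve$-accurate sampler outputs a good assignment with probability at least $1/2$. Hence \eqref{eq:tradeoff} shows that no stable CTS sampler is $\ve$-accurate for $10^4\le d\le k/10$.

\section{Matching samplers and the benefit of remasking}\label{sec:upper}
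We now show that the bounds above have the right order, and that they come from the rule that an unmasked token is final.

Fix a set $U$ of $\lfloor e^{5d}n/k\rfloor$ positions. A clause is \emph{critical} for one of its variables if its other $k-1$ literals are false. Our remasking sampler starts from a uniform assignment and performs the following round for $t=0,\ldots,T-1$.
\begin{enumerate}[label=(RM\arabic*),leftmargin=5em]
\item Using $\xi$, mark each position of $U$ independently with probability $p$. Let $I$ be the set of marked positions that share no clause with another marked position.
\item Remask every $i\in I$ that has exactly one critical clause.
\item Refill these positions independently, violating the critical clause with probability $1/(1+e^{\beta_t})$.
\end{enumerate}
The constants $p$, $T$ and $\beta_t$ are specified in Appendix~\ref{app:remask}. We measure this sampler by the same deficit $\Delta=n\log2-H(x\mid F,\xi)$.

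\begin{thm}[Upper bounds]\label{thm:upper}
For every $\ve\in(0,1/4]$, there are $d_1,d_2>0$ such that the following hold for all large $k$.
\begin{enumerate}[label=(\alph*)]
\item If $d\le d_1$, a windowed CTS sampler with a fixed order is $\ve$-accurate.
\item If $d_2\le d\le\frac15\log k$, the remasking sampler is $\ve$-accurate.
\item If $d_2\le d\le\frac15\log k$, a two-step windowed CTS sampler with a fixed order has $\E V(x)\le\ve\Phi$ and $\Delta\le e^{5d}n/k$ for all large $n$.
\end{enumerate}
In each case, the number of steps and the window radius are independent of $n$.
\end{thm}
Fix $\ve$ and consider the range $d\le k/10$. By part (a) and Theorem~\ref{thm:tradeoff}, the largest density at which a stable CTS sampler is $\ve$-accurate is $\Theta(2^k/k)$, whether the order is fixed or optimally adaptive. By part (c), the optimal deficit for $d_2\le d\le\frac15\log k$ is $e^{\Theta(d)}n/k$. By part (b), remasking reaches within a constant factor of the shattering threshold.

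\section{Related work}
\paragraph{Order selection and remasking.}
\citet{hayakawa} and \citet{kim} study adaptive orders for trained models. \citet{bhatt} prove that the reversed leaf-removal order reaches the shattering threshold of XORSAT, and that confidence-based orders do no better than a random order there. Remasking was proposed as an inference method by \citet{wang}. \citet{jiang} separate samplers with and without revision in a circuit model. Our separation concerns the density thresholds of a random model and allows arbitrary computation on the instance.

\paragraph{Masked diffusion on random graphical models.}
\citet{mrs} and \citet{rts} predicted the threshold of belief propagation guided decimation. The closest rigorous results to ours are those of \citet{cp}, who prove shattering of the conditional distributions of $k$-SAT for a fixed order, and \citet{cobp}, who proves that belief propagation guided decimation fails above a constant times $2^k/k$. The latter concerns one denoiser but needs no stability assumption. \citet{hlm} characterize finite-window masked diffusion with a random order through point-to-set correlations. For the antiferromagnetic Potts model, a gap between the masked diffusion and shattering thresholds is established in \citet{potts}. On the algorithmic side, \citet{galanis} sample random $k$-SAT in total variation up to the reconstruction threshold, in time $n^2(\log n)^{O(1)}$. This is much stronger in accuracy and density than Theorem~\ref{thm:upper}(b), whose purpose is a comparison at a constant number of steps. Repairing clauses through variables that support no other clause is the idea behind the algorithm of \citet{cofix}.

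\paragraph{Overlap gap methods.}
\citet{gs} and \citet{bh} rule out classes of search algorithms for random satisfiability problems at densities above shattering. Our chains adapt the conditional overlap entropy argument of \citet{bh} to a subcube. Trees of correlated runs were used by \citet{hs} for spin glasses, and runs with a common past by \citet{gkpx} for online algorithms. Those arguments resample the instance. Here the instance is fixed and fully known to the policy, and we branch the revealed values instead. The conflict between low sensitivity and a well-separated support also underlies the sampling lower bounds of \citet{lv}.

\section{Conclusion}
We showed that every adaptive unmasking order meets shattered conditional distributions on random $k$-SAT at density $O(2^k/k)$. For stable samplers, this forces an entropy deficit exponential in the rescaled density, which remasking avoids.

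The results are asymptotic in $k$ and have large constants, so they leave room for the gains from ordering observed at small $k$. Theorem~\ref{thm:tradeoff} bounds entropy conditionally on the selection noise and requires stability. An $n$-step greedy sampler in which one token can trigger a long cascade is covered by Theorem~\ref{thm:main}, but not necessarily by \eqref{eq:tradeoff}. Extending the trade-off to such samplers, and finding the exact constant in $e^{\Theta(d)}$, remain open.

\appendix
\section{Strategy for the formal proof of Theorem~\ref{thm:main}}
We work under Setting~\ref{sett:main}, with $n$ sufficiently large. The proof uses two geometric objects, chains and separated trees. Their definitions involve neither the formula nor the policy.

For an assignment $y$ and a list $Y$ of assignments, define
\[
\cov(y\mid Y):=\P\bigl(\text{some member of $Y$ agrees with $y$ at all of }i_1,\ldots,i_k\bigr),
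\]
where $i_1,\ldots,i_k$ are i.i.d.\ uniform in $\{1,\ldots,n\}$. A clause with $k$ i.i.d.\ uniform literals is violated by $y$, and by no member of $Y$, with probability
\begin{equation}\label{eq:new}
2^{-k}\bigl(1-\cov(y\mid Y)\bigr).
\end{equation}
A \emph{chain} in a subcube $Q$ is a sequence $y^1,\ldots,y^s\in Q$ such that
\[
\tfrac18\le\cov(y^l\mid y^1,\ldots,y^{l-1})\le\tfrac14\qquad(2\le l\le s).
\]

\begin{prop}[Chains]\label{prop:chain}
Let $Q$ be a subcube of dimension $r$.
\begin{enumerate}[label=(\roman*)]
\item For any list $Y$ of at most $s$ points of $Q$, at most $e^{7\lambda n/k}$ points $y\in Q$ have $\cov(y\mid Y)\ge1/8$. In particular, $Q$ contains at most $2^re^{7\lambda sn/k}$ chains.
\item Every large cluster of $Q$ contains a chain.
\end{enumerate}
\end{prop}

Put $r_j:=16^jr$, and let $J\ge0$ be the largest integer with $r_J\le n$. Note that $J$ is bounded independently of $n$. A \emph{separated tree} is a complete $32$-ary tree of subcubes, with its root at level $J$ and its leaves at level $0$, such that:
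\begin{itemize}
\item each node at level $j$ has dimension $r_j$, and each child is contained in its parent;
\item if two leaves have their lowest common ancestor at level $j\ge1$, then every point of one is at distance at least $r_j/8$ from every point of the other.
\end{itemize}

\begin{prop}[Branching a policy]\label{prop:tree}
Let $\pi$ be a policy, and let $\mathcal B$ contain at least an $e^{-r}$ fraction of its $r$-cells. Then there is a separated tree whose leaves all belong to $\mathcal B$.
\end{prop}

\begin{prop}[First moment]\label{prop:first}
With high probability, there is no separated tree in which every leaf contains a chain of good assignments.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that, for some policy, more than an $e^{-r}$ fraction of the $r$-cells contain a large cluster. Proposition~\ref{prop:tree} gives a separated tree with such cells as leaves. By Proposition~\ref{prop:chain}(ii), every leaf contains a chain of good assignments. By Proposition~\ref{prop:first}, this has probability $o(1)$.
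\end{proof}

\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:stable}}
\begin{proof}
Compare the two runs. Let $E$ consist of $i$ and all positions whose states differ before a given step. At most $w|E|$ positions have a window that meets $E$, and these include $E$ itself. Every other position has the same state, score, token probability and seed in both runs.

Give unmasked positions the score $-\infty$. Changing one score changes a top-scoring set of prescribed size in at most two positions, and a thresholded set in at most one. Hence $|E|$ grows by a factor of at most $3w$ per step. Initially $|E|=1$, which proves the first claim.

The number of clauses containing a given variable is binomial with bounded mean. With probability $1-n^{-\omega(1)}$, all balls of radius $\ell$ therefore have at most $(\log n)^\ell$ elements. On this event $(3w)^T\le n^{1/3+o(1)}$, so $S\le n^{5/3+o(1)}$.
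\end{proof}

\subsection{Proof of Proposition~\ref{prop:chain}}
\begin{proof}
(i) Partition the free positions of $Q$ into at most $2^s$ classes, according to the values that the members of $Y$ take there. Partition the fixed positions into two further classes, according to their fixed values. Given $y\in Q$, let $q_i$ be the empirical distribution of the bits of $y$ in the class of $i$, and put $f_i:=-\log q_i(y_i)$. At fixed positions, $f_i=0$.

The product measure $\bigotimes_iq_i$ gives $y$ the probability $\exp(-\sum_if_i)$. As $y$ ranges over $Q$, at most $(n+1)^{2^s}$ different product measures arise. We will show that $\cov(y\mid Y)\ge1/8$ implies
\begin{equation}\label{eq:description}
\sum_if_i\le(6\lambda+1)n/k.
\end{equation}
The number of such $y$ is then at most $(n+1)^{2^s}e^{(6\lambda+1)n/k}\le e^{7\lambda n/k}$.

Draw $i_1,\ldots,i_k$ independently and uniformly, and let $W:=\sum_tf_{i_t}$. Condition on the classes of these positions. Each member of $Y$ then determines one string of $k$ bits. The bits $y_{i_1},\ldots,y_{i_k}$ are conditionally independent, and the realized string has conditional probability $e^{-W}$. Therefore the probability that $y$ agrees with a member of $Y$ and $W>\lambda$ is at most $se^{-\lambda}=1/16$.

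It follows that $\P(W\le\lambda)\ge1/16$. With $g:=n^{-1}\sum_i(1-e^{-f_i/\lambda})$, we obtain
\[
e^{-kg}\ge(1-g)^k=\E e^{-W/\lambda}\ge\frac1{16e}.
\]
By concavity, $\min\{z,1\}\le(1-e^{-z})/(1-e^{-1})$ for $z\ge0$. Thus
\[
\sum_i\min\{f_i,\lambda\}\le\frac{\log(16e)}{1-e^{-1}}\cdot\frac{\lambda n}{k}\le\frac{6\lambda n}{k}.
\]
On a class of free positions with empirical distribution $q$, the average of $(f_i-\lambda)_+$ is
\[
\sum_{b:\,q(b)>0}q(b)\Bigl(\log\frac{e^{-\lambda}}{q(b)}\Bigr)_+\le2e^{-\lambda}.
\]
Hence $\sum_i(f_i-\lambda)_+\le2r/(16s)\le n/k$, which proves \eqref{eq:description}. The bound on the number of chains follows by choosing their points one at a time.

(ii) Let $y^1$ be any point of the cluster, and suppose that $Y=(y^1,\ldots,y^{l-1})$ has been chosen. By (i), the cluster contains a point with $\cov(\cdot\mid Y)<1/8$. Join $y^1$ to that point by a path in the cluster. The function $\cov(\cdot\mid Y)$ equals $1$ at $y^1$. It is $(k/n)$-Lipschitz, so it changes by at most $1/8$ along each edge of the path. Take $y^l$ to be the first point of the path at which it is at most $1/4$.
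\end{proof}

\subsection{Proof of Proposition~\ref{prop:tree}}
\begin{proof}
Let $B$ be the union of the cells in $\mathcal B$, so that $|B|\ge2^ne^{-r}$. We build a random tree. Its root is $Q^\pi_{r_J}(x)$ for a uniform $x\in B$. Given a node $Q$ at level $j\ge1$, its children are $Q^\pi_{r_{j-1}}(x')$ for $32$ independent uniform points $x'\in B\cap Q$. Every leaf belongs to $\mathcal B$. Finally, draw a uniform representative from each leaf.

Each node $Q$ at level $j$ has the law of $Q^\pi_{r_j}(x)$ for a uniform $x\in B$. There are $2^{n-r_j}$ cells at this level, so
\[
\P\bigl(|B\cap Q|<2^{r_j}e^{-r}/n\bigr)\le1/n.
\]

Consider two leaves whose lowest common ancestor is a node $Q$ at level $j\ge1$. Given $Q$, their representatives are independent and uniform in $B\cap Q$. By Hoeffding's inequality, a ball of radius $r_j/4$ contains at most $2^{r_j}e^{-r_j/8}$ points of $Q$. The two representatives are therefore within distance $r_j/4$ with probability at most
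\[
1/n+ne^{r-r_j/8}\le1/n+ne^{-r}=o(1).
\]
The number of pairs of leaves is bounded, so there is an outcome in which this happens for no pair. Each leaf has diameter $r$, and $r_j/4-2r\ge r_j/8$. The tree in that outcome is separated.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:first}}
\begin{proof}
Let $N:=32^J$ be the number of leaves. A \emph{configuration} is a separated tree together with one chain in each leaf. We count configurations, and then bound the probability that a fixed one consists of good assignments.

There are $N/32^j$ nodes at level $j$. Given its parent, each has at most $3^{r_{j+1}}$ choices. This bound also holds for the root, because $n<r_{J+1}$. The logarithm of the number of trees is thus at most
\[
\sum_{j=0}^J\frac{N}{32^j}\,16^{j+1}r\log3\le32Nr\log3.
\]
We have $32\log3+\log2<36$ and $r\le sn/k$. By Proposition~\ref{prop:chain}(i), the number of configurations is at most
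\begin{equation}\label{eq:count}
\exp\bigl((36+7\lambda)Nsn/k\bigr).
\end{equation}

Fix a configuration and draw a clause with i.i.d.\ uniform literals. For a leaf $Q$, let $E_Q$ be the event that some point of its chain violates the clause. By \eqref{eq:new}, $\P(E_Q)\ge\frac34s2^{-k}$. Two assignments $y,y'$ both violate the clause with probability $2^{-k}(1-\dist(y,y')/n)^k$. Since $kr/n\ge s/2$, two leaves with lowest common ancestor at level $j$ satisfy
\[
\P(E_Q\cap E_{Q'})\le s^22^{-k}e^{-kr_j/(8n)}\le s^22^{-k}e^{-16^{j-1}s}.
\]
Bonferroni's inequality and $s\ge10^3$ now give
\[
\P\Bigl(\bigcup_QE_Q\Bigr)\ge N2^{-k}\Bigl(\frac34s-s^2\sum_{j\ge1}32^je^{-16^{j-1}s}\Bigr)\ge0.749\,Ns2^{-k}.
\]
Requiring distinct variables in the clause changes this probability by $O(1/n)$.

Let $X$ be the number of clauses of $F$ that are violated by at least one of the $Ns$ points. Then $X$ is binomial with mean at least $0.74\,Ns\Phi$. If all the points are good, then $X\le0.5\,Ns\Phi$. By the Chernoff bound, this has probability at most
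\begin{equation}\label{eq:cost}
\exp\Bigl(-\frac{0.24^2}{2\cdot0.74}Ns\Phi\Bigr)\le\exp\bigl(-0.038\,d\,Nsn/k\bigr).
\end{equation}
Finally, $36+7\lambda\le56+0.028\,d<0.038\,d$, because $s\le e^{d/250}$ and $d\ge10^4$. The product of \eqref{eq:count} and \eqref{eq:cost} is therefore $e^{-\Omega(n)}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:shatter}}
\begin{proof}
We have $d\le k/10$, so \eqref{eq:Z} gives $Z\ge2^ne^{-2\Phi}$ with high probability. Also $\Phi\le(r+1)/10$. By Theorem~\ref{thm:main}, the cells containing a large cluster have total $\mu$-mass at most $e^{2\Phi-r}\le e^{-\Phi}$. The cells containing fewer than $2^re^{-3\Phi}$ solutions have total mass at most $e^{-\Phi}$. In any other cell, each cluster has conditional mass at most $e^{r/10}2^{-r}e^{3\Phi}\le e^{-r/4}$. Distinct clusters are separated by definition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}
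\begin{proof}
Fix $\xi$ and a formula with the property in Theorem~\ref{thm:main}. Let $\pi$ be the resulting policy, and let $S_{F,\xi}$ be the sum defining $S$, conditioned on $F$ and $\xi$. Put
\[
G:=\{x:\ x\text{ is good and }\nu(x)\le2^{-n}e^{r/2}\},\qquad \eta:=2^{-n}e^{0.6r}.
\]
The part of $G$ lying in cells with a large cluster has $\nu$-mass at most $e^{-r/2}$.

Let $Q$ be any other $r$-cell with $\nu(Q)>0$. Each of its clusters $C$ has $\nu(C\cap G)\le\eta$. Distribute these clusters into two groups, always adding the next one to the group with less mass in $G$. Each group then has $\nu(\cdot\mid Q)$-mass at least
\[
a_Q:=\frac{(\nu(Q\cap G)-\eta)_+}{2\nu(Q)}.
\]
Set $a_Q:=0$ for the cells with a large cluster. If $a_Q>0$, let $\varphi(x)$ be the distance from $x$ to the first group. This function is $1$-Lipschitz, vanishes on the first group, and exceeds $n/(8k)$ on the second. Hence
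\begin{equation}\label{eq:var}
\operatorname{Var}(\varphi(x)\mid x\in Q)\ge a_Q^2\,\frac{n^2}{64k^2}.
\end{equation}

Now condition on the first $n-r$ unmasked positions and their seeds. This determines the cell $Q$. The remaining $r$ seeds have not been inspected, so they are still i.i.d.\ uniform, and the output has law $\nu(\cdot\mid Q)$. Resampling one of them does not change the cell. By the Efron--Stein inequality, the variance in \eqref{eq:var} is at most
\[
\frac12\sum_{i\text{ free in }Q}\E\bigl[\dist(x,x^{(i)})^2\mid x\in Q\bigr].
\]
Averaging over cells gives $\sum_Q\nu(Q)a_Q^2\le32k^2S_{F,\xi}/n^2$. By the Cauchy--Schwarz inequality,
\[
\nu(G)\le e^{-r/2}+2^{n-r}\eta+2\sum_Q\nu(Q)a_Q\le e^{-r/2}+e^{-0.09r}+\frac{12k\sqrt{S_{F,\xi}}}{n}.
\]
Averaging over $F$ and $\xi$ proves \eqref{eq:pointwise}.

For the second claim, write $\Delta=\E\log(2^n\nu(x))$. The negative part of this logarithm has expectation at most $1/e$, because $z\log(1/z)\le1/e$. For a stable sampler, \eqref{eq:pointwise} shows that the logarithm exceeds $r/2$ with probability at least $\P(x\text{ is good})-o(1)$. Taking $s=\lfloor\min\{k,e^{d/250}\}\rfloor$ gives \eqref{eq:tradeoff}.
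\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(a)}
\begin{proof}
Choose an integer $\ell$ with $-2^\ell\log(1-2^{-\ell})\le1+\ve/2$, and assume $k>\ell$. Split the positions into $T=\lceil2k^2/\ve\rceil$ nearly equal blocks, to be unmasked in turn.

Call a clause \emph{spread} if its variables lie in distinct blocks. Its last $\ell$ variables then form its \emph{tail}, and the others form its \emph{head}. A spread clause is \emph{active} if all its head literals are false. Suppose that position $i$ lies in the tail of exactly one active clause, that this clause is not yet satisfied, and that $j$ of its variables are still masked. Then the sampler makes the literal at $i$ true with probability $2^{j-1}/(2^j-1)$. In every other case it uses a fair coin. This rule has window radius one.

The signs of a spread clause do not affect the run until after its head has been unmasked. Given the variable sets of all clauses, a spread clause is therefore active with probability $2^{\ell-k}$. Two spread clauses are both active with probability $4^{\ell-k}$: expose last the signs of the one whose head is completed last.

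Call an active clause \emph{crowded} if its tail meets the tail of another active clause. Two tails meet with probability at most $\ell k/n$. The expected number of crowded clauses is thus at most
\[
m^24^{\ell-k}\ell k/n\le4^\ell\ell d\,\Phi.
\]
A spread clause can be violated only if it is crowded. A clause fails to be spread with probability at most $k^2/T$. In that case it does not affect the run, and is violated with probability $2^{-k}$. Therefore
\[
\E V(x)\le(4^\ell\ell d+\ve/2)\Phi.
\]

Charge each nonzero term of \eqref{eq:deficit} to the active clause that caused it. Until the first position shared with another active tail, the tail of an active clause is sampled from the uniform distribution on its $2^\ell-1$ satisfying strings. The full expected charge of that sampling process is $-\log(1-2^{-\ell})$. Charges are nonnegative, so stopping it early can only lower this amount. A crowded clause receives at most $\ell\log2$ afterwards. Hence
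\[
\Delta\le(1+\ve/2)\Phi+4^\ell\ell^2d\,\Phi.
\]
We may take $d_1:=\ve/(2\cdot4^\ell\ell^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(b) and (c)}\label{app:remask}
\begin{proof}
Let $x^t$ be the assignment after $t$ rounds. Put $V_t:=V(x^t)$, $\Delta_t:=n\log2-H(x^t\mid F,\xi)$ and $u:=|U|$.

For fixed $t$, whether a clause is violated by $x^t$ depends only on a bounded neighborhood in the formula, together with its marks and seeds. By the law of large numbers for local functions of a sparse random factor graph, $V_t/\Phi$ converges in probability and in mean to a constant $v_t$. We have $v_0=1$. Define inductively
\[
\beta_t:=\ve/2+\log(1/v_t),
\]
and stop at the first $T$ with $v_T<\ve$. We prove by induction that, until then, $v_t$ decreases by at least a fixed positive amount in each round. Assume that $v_0>\cdots>v_t\ge\ve$.

\emph{Entropy.} Fix $F$ and $\xi$. No clause contains two positions of $I$, so the set of remasked positions is determined by the tokens outside $I$. In round $j$, each such position is refilled from its conditional law under the measure proportional to $e^{-\beta_jV}$. The round therefore preserves this measure, and cannot increase the KL divergence to it. Equivalently,
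\[
\Delta_{j+1}+\beta_j\E V_{j+1}\le\Delta_j+\beta_j\E V_j.
\]
Since $\Delta_0=0$ and $\int_0^1\log(1/v)\,dv=1$, summation gives
\begin{equation}\label{eq:work}
\Delta_t\le\Phi\sum_{j<t}\Bigl(\frac\ve2+\log\frac1{v_j}\Bigr)(v_j-v_{j+1})+o(n)\le(1+\ve/2)\Phi+o(n).
\end{equation}

\emph{Local statistics.} Let $a_i$ and $b_i$ count the critical clauses of $i$ that $x^t$ violates and satisfies, respectively. Put
\[
A:=\{i\in U:(a_i,b_i)=(1,0)\},\qquad B:=\{i\in U:(a_i,b_i)=(0,1)\}.
\]
Let $P$ be the law of $(F,x^t)$, and let $P_0$ be the law of $F$ with an independent uniform assignment. By \eqref{eq:work},
\[
D_{\rm KL}(P\,\|\,P_0)=n\log2-H(x^t\mid F)\le\Delta_t\le2\Phi.
\]

Under $P_0$, given the number $V$ of violated clauses, the vectors $(a_i)$ and $(b_i)$ are independent. The first records $kV$ uniform draws of positions, conditioned on distinctness within each clause. This conditioning event has probability bounded away from zero. The second is multinomial with $m-V$ trials, in which each position has probability $k/(n(2^k-1))$ and one extra outcome takes the remaining probability.

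A multinomial vector with $K\ge1$ trials is a vector of independent Poisson variables conditioned on an event of probability $\Omega(K^{-1/2})$. Hence the conditional law of $(a_i,b_i)_{i\in U}$ under $P_0$ is at most $O(n)$ times $R_V^{\otimes u}$, where
\[
R_V:=\operatorname{Poisson}\Bigl(\frac{kV}{n}\Bigr)\otimes\operatorname{Poisson}\Bigl(\frac{k(m-V)}{n(2^k-1)}\Bigr).
\]
The chain rule, data processing, and superadditivity of KL divergence with respect to a product measure give
\[
\sum_{i\in U}\E_P\,D_{\rm KL}\bigl(P_{(a_i,b_i)\mid V}\,\|\,R_V\bigr)\le2\Phi+O(\log n).
\]
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\gamma:=\sqrt d\,e^{-5d/2}+o(1)$. Put $d':=d(2^k-v_t)/(2^k-1)$, which lies in $[d,d+1]$. Since $V_t/\Phi\to v_t$ in probability, we obtain
\[
\frac{\E|A|}{u}\ge dv_te^{-dv_t-d'}-\gamma,\qquad
\frac{\E|B|}{u}\le d'e^{-dv_t-d'}+\gamma.
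\]
Choose $d_2$ so that every $d\ge d_2$ satisfies $d-e^{-\ve/2}(d+1)\ge1$ and $\ve e^{-2d-1}\ge4\sqrt d\,e^{-5d/2}$. Using $e^{-\beta_t}=e^{-\ve/2}v_t$, we conclude that
\begin{equation}\label{eq:drift}
\E|A|-e^{-\beta_t}\E|B|\ge u\bigl(\ve e^{-2d-1}-2\gamma\bigr)\ge cn
\end{equation}
for large $n$, where $c>0$ depends only on $k$, $d$ and $\ve$.

\emph{Progress.} The marks of round $t$ are independent of $(F,x^t)$. The expected number of marked positions outside $I$ is at most $p^2k^2m$. By \eqref{eq:drift},
\[
\E V_t-\E V_{t+1}=\frac{\E|A\cap I|-e^{-\beta_t}\E|B\cap I|}{1+e^{-\beta_t}}\ge\frac{pcn}{4},
\]
provided that the constant $p>0$ satisfies $pk^2m\le cn/2$. This completes the induction, and shows that $T$ is bounded independently of $n$. At time $T$ we have $v_T<\ve$, and \eqref{eq:work} applies. This proves (b).

For (c), first unmask all positions outside $U$ using fair coins. Include in $\xi$ the initial values on $U$, all marks, and all refill randomness of the remasking sampler. In the second step, set each token of $U$ to the value that this sampler would finally give it. That value is a function of $F$, $\xi$ and the unmasked tokens within distance $T$. The output has the same law as in (b), so $\E V(x)\le\ve\Phi$. By \eqref{eq:deficit}, $\Delta=u\log2\le e^{5d}n/k$.
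\end{proof}

\end{document}
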